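\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\HS}{\mathcal S_2}
\newcommand{\E}{\mathbb E}
\newcommand{\fh}{\widehat f_{m,\lambda}}
\DeclareMathOperator{\Tr}{Tr}

\title[Nystr\"om Operator Learning via Two Orthogonal Projections]
{Error Bounds for Nystr\"om Operator Learning via Two Orthogonal Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

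\begin{document}

\begin{abstract}
We give a short, self-contained proof of the error bound of Gupta, Silmana and
Sivananthan for Nystr\"om subsampling with Hilbert space valued outputs under a
general source condition. The target function is projected onto the Nystr\"om
subspace in two inner products, and each projection contributes a one-line
inequality. No random operator is inverted, and no operator monotonicity is used.
The two concentration estimates that enter are proved by calculus and Markov's
inequality. We obtain the original constants, in a stronger norm. The statement
makes explicit the subsample size and the covering constant of the index function,
and examples show that neither can be left out.
\end{abstract}

\maketitle

\section{Introduction}

Restoring a noisy signal or a blurred image from examples is a regression problem
whose response is itself a function. Kernel ridge regression in a vector-valued
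reproducing kernel Hilbert space (vRKHS) handles such responses, at the price of a
linear system as large as the sample size $n$. Nystr\"om subsampling keeps only
$m\ll n$ kernel sections. The task of the theory is to show that this costs no
accuracy.

Rudi et al.~\cite{RCR} proved optimal rates for scalar outputs under H\"older
source conditions. They expand the error into products of resolvents and
projections and estimate the factors in operator norm. Kriukova et al.~\cite{KPT},
Myleiko et al.~\cite{MPS} and Lu et al.~\cite{LMP} carried this method over to
classes of index functions, with the help of operator monotonicity. Lin and
Cevher~\cite{LC} and, recently, Wang and Wang~\cite{WW} developed it for spectral
algorithms and misspecified models, which we do not consider. Marteau-Ferey et
al.~\cite[Theorem~3]{MBR} treated generalized self-concordant losses. Their bound
is the closest in form to ours, since it already measures smoothness by a single
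dual norm of the target, the one bounded in \eqref{eq:source} below. It is built on
a separate analysis of the estimator without subsampling and a comparison between
the projected and the original problem.

Gupta, Silmana and Sivananthan~\cite[Theorem~3.4]{GSS} gave an explicit bound for
infinite-dimensional outputs and every index function within the qualification of
Tikhonov regularization. Their proof splits the error into four operator
expressions and bounds them with lemmas from three earlier papers, among them
\cite{RCR} and \cite{LMP}. Here we prove this theorem directly from the optimality
condition of the estimator.

Both steps of the argument come from numerical analysis. One is Galerkin
orthogonality, as in C\'ea's lemma~\cite{Cea}. Filipovi\'c and
Tissot-Daguette~\cite[Proposition~3.9]{FT} recorded it for Nystr\"om solutions at
fixed collocation points, and Yang et al.~\cite{YPW} argued from optimality
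conditions for sketched regression with fixed design. The other is Schaback's
doubling trick for kernel interpolation~\cite{Sch}, a form of Aubin--Nitsche
duality, which Sloan and Kaarnioja~\cite{SK} formulated for general orthogonal
projections. Our observation is that, in the regularized norm, the same inequality
\eqref{eq:source} closes both steps, and that nothing further is needed.

\medskip
\textbf{Main Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We reduce the error bound to two one-line estimates, \eqref{eq:I1} and
\eqref{eq:I2}. They require no closed form of the estimator, no operator norm bound
for the Nystr\"om projection, and no comparison with a population or full-sample
ridge solution.
\item We include elementary proofs of the two standard concentration estimates
that are used, so that no step of the main proof rests on a cited result.
\item We recover the constants of \cite{GSS} in a norm that also controls the vRKHS
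error, and deduce the convergence rates stated there.
\end{enumerate}

The statement printed in \cite{GSS} needs two amendments. It places no condition on
$m$, although its proof invokes \cite[Lemma~6]{RCR}, which has one; our condition
follows from that of \cite[Theorem~1]{RCR}. It also omits a factor $1/c$, where $c$
is the covering constant of Definition~\ref{def:cover}, equal to $1$ in the H\"older
case. Without either amendment the bound is false.

Section~\ref{sec:2} sets up the estimator, Section~\ref{sec:3} contains the proofs,
and Section~\ref{sec:4} gives the examples that make the amendments necessary.

\section{Vector-Valued Kernels and Nystr\"om Subsampling: Background and the Estimator}
\label{sec:2}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from a distribution $\rho$ on
$\cX\times\cY$, where $\cX$ is a measurable space, $\cY$ is a real separable Hilbert
space and $\E\|y\|_\cY^2<\infty$. We write $\rho_\cX$ for the law of the inputs and
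$X=(x_1,\dots,x_n)$.

\subsection{Description of the vRKHS}
Let $k\not\equiv0$ be a bounded measurable kernel on $\cX$ with separable RKHS $\cH$
and feature map $\phi(x)=k(x,\cdot)$. Let $\HS=\HS(\cH,\cY)$ be the space of
Hilbert--Schmidt operators, and write $a\otimes b$ for the operator
$\langle\cdot,b\rangle a$. The hypothesis space is
\[
\cG=\{C\phi(\cdot):C\in\HS\},\qquad \|C\phi(\cdot)\|_\cG=\|C\|_{\HS}.
\]
This is the vRKHS of the kernel $k(x,t)\,\mathrm{Id}_\cY$, and we take the display
as its definition. As in \cite{GSS}, errors are measured by
$\|C\|_{\HS(L^2,\cY)}^2=\E\|C\phi(x)\|_\cY^2$.

The target $f_*=C_*\phi(\cdot)$ is a minimizer over $\cG$ of the expected risk
$\E\|f(x)-y\|_\cY^2$, assumed to exist. For instance, it is the regression function
when the latter lies in $\cG$. Its optimality condition is
\begin{equation}\label{eq:pop}
\E\langle y-f_*(x),h(x)\rangle_\cY=0,\qquad h\in\cG .
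\end{equation}

Fix $\lambda>0$. For a sequence $U=(u_1,\dots,u_\ell)$ in $\cX$ put
\[
\|h\|_\lambda^2=\E\|h(x)\|_\cY^2+\lambda\|h\|_\cG^2,
\qquad
\|h\|_U^2=\frac1\ell\sum_{i=1}^\ell\|h(u_i)\|_\cY^2+\lambda\|h\|_\cG^2 .
\]
Both are Hilbert norms equivalent to $\|\cdot\|_\cG$. The inner product of the
second is $\langle\cdot,\cdot\rangle_U$.

\subsection{The Nystr\"om estimator}
Choose $m$ of the $n$ indices uniformly without replacement, independently of the
data. The selected inputs $\widetilde X=(\tilde x_1,\dots,\tilde x_m)$ are again
independent with law $\rho_\cX$. Let $P$ be the orthogonal projection of $\cH$ onto
the span of the $\phi(\tilde x_j)$. The closed subspace
$\cG_m=\{CP\phi(\cdot):C\in\HS\}$ consists of the functions
$\sum_jk(\cdot,\tilde x_j)b_j$ with $b_j\in\cY$. The estimator is
\begin{equation}\label{eq:est}
\fh=\widehat C_\lambda^P\phi(\cdot)
=\operatorname*{arg\,min}_{f\in\cG_m}\;
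\frac1n\sum_{i=1}^n\|f(x_i)-y_i\|_\cY^2+\lambda\|f\|_\cG^2 .
\end{equation}
In \cite{GSS} the $b_j$ are restricted to the span of the $y_i$. This gives the same
estimator, because the minimizer is unique and projecting the values of $f$ onto
that span does not increase the objective.

The optimality condition of \eqref{eq:est} is
$\langle\fh,h\rangle_X=\frac1n\sum_i\langle y_i,h(x_i)\rangle_\cY$ for
$h\in\cG_m$. Subtracting $\langle f_*,h\rangle_X$ gives, for all $h\in\cG_m$,
\begin{equation}\label{eq:galerkin}
\langle\fh-f_*,h\rangle_X=Z(h)-\lambda\langle f_*,h\rangle_\cG,
\qquad
Z(h):=\frac1n\sum_{i=1}^n\langle y_i-f_*(x_i),h(x_i)\rangle_\cY .
\end{equation}

\section{CONVERGENCE ANALYSIS VIA TWO ORTHOGONAL PROJECTIONS}\label{sec:3}

Let $C_\cX=\E[\phi(x)\otimes\phi(x)]$ be the covariance operator. An \emph{index
function} is a continuous, strictly increasing $\varphi:[0,\infty)\to[0,\infty)$
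with $\varphi(0)=0$. We work under the hypotheses of \cite{GSS}, with the source
condition written in the factorized form used in the proof there.

\begin{assumption}\label{as:1}
$k(x,x)\le\kappa^2$ for all $x\in\cX$.
\end{assumption}

\begin{assumption}\label{as:2}
$\|y\|_\cY\le M'$ almost surely, where $M'>0$. We put $M=M'+\kappa\|C_*\|_{\HS}$.
\end{assumption}

\begin{assumption}[General source condition]\label{as:3}
$C_*=C_o\,\varphi(C_\cX)$ for an index function $\varphi$ and some $C_o\in\HS$.
\end{assumption}

\begin{definition}\label{def:cover}
The qualification of Tikhonov regularization \emph{covers} $\varphi(t)\sqrt t$ with
constant $c\in(0,1]$ if
\[
c\,\frac{\sqrt t}{\varphi(t)}\le\frac{\sqrt\sigma}{\varphi(\sigma)}
\qquad\text{whenever }0<t\le\sigma\le\|C_\cX\|.
\]
\end{definition}

The last assumption is used only for the rates.

\begin{assumption}\label{as:4}
The eigenvalues of $C_\cX$ satisfy $\mu_i\le\beta i^{-b}$ for some $\beta>0$ and
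$b>1$.
\end{assumption}

We normalize the features and define the effective dimensions by
\[
v(x)=(C_\cX+\lambda I)^{-1/2}\phi(x),\qquad
\cN(\lambda)=\E\|v(x)\|_\cH^2,\qquad
\cN_\infty(\lambda)=\sup_x\|v(x)\|_\cH^2 .
\]
Thus $\cN(\lambda)=\Tr\big(C_\cX(C_\cX+\lambda I)^{-1}\big)
\le\cN_\infty(\lambda)\le\kappa^2/\lambda$. Sending $h=C\phi(\cdot)$ to
$W=C(C_\cX+\lambda I)^{1/2}$ is a bijection from $\cG$ to $\HS$, under which
\begin{equation}\label{eq:W}
h(x)=Wv(x),\qquad \|h\|_\lambda=\|W\|_{\HS}.
\end{equation}
Throughout, $\delta\in(0,1)$ and
\[
m_0(\lambda,\delta)=5\,\cN_\infty(\lambda)\log\frac{12\max\{1,\cN(\lambda)\}}{\delta}.
\]

The next two lemmas are known in substance and do not involve the estimator. The
first is a matrix Chernoff bound~\cite{AW,Tro}, made dimension-free with the function
$e^t-1-t$ as in Hsu et al.~\cite{HKZ}. In place of the Golden--Thompson inequality or
Lieb's theorem we use a familiar bound on the second derivative of the trace
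exponential (cf.~\cite{Nes}). The second is a Bernstein inequality, proved by the
$\cosh$ method of Pinelis and Sakhanenko~\cite{PS,Pin}.

\begin{lemma}\label{lem:norm}
Let $U$ consist of $\ell\ge m_0(\lambda,\delta)$ independent draws from $\rho_\cX$.
With probability at least $1-\delta/4$,
\begin{equation}\label{eq:norm}
\tfrac13\|h\|_\lambda^2\le\|h\|_U^2\le2\|h\|_\lambda^2\qquad\text{for all }h\in\cG .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_i=v(u_i)$, $\widehat T=\frac1\ell\sum_iv_i\otimes v_i$ and $T=\E\widehat T$.
By \eqref{eq:W}, $\|h\|_U^2-\|h\|_\lambda^2=\Tr\big(W(\widehat T-T)W^*\big)$, so it
suffices to prove
\begin{equation}\label{eq:T}
-\tfrac23I\preceq\widehat T-T\preceq I .
\end{equation}
We use only that $\|v_i\|^2\le\cN_\infty(\lambda)$, $T\preceq I$ and
$\Tr T\le\cN(\lambda)$. These properties survive projection of the $v_i$ onto the
span of the first $d$ vectors of an orthonormal basis, and the events that
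\eqref{eq:T} fails on these spans increase to the event that it fails. We may
therefore assume $\dim\cH<\infty$.

For symmetric matrices $H,Q$ let $\tau(t)=\Tr e^{H+tQ}$, so that
$\tau'(t)=\Tr(Qe^{H+tQ})$. In an eigenbasis of $H+tQ$, with eigenvalues $a_j$,
Duhamel's formula and convexity of the exponential give
\[
\tau''(t)=\sum_{j,l}Q_{jl}^2\int_0^1e^{\alpha a_j+(1-\alpha)a_l}\,d\alpha
\le\sum_{j,l}Q_{jl}^2\,\frac{e^{a_j}+e^{a_l}}2=\Tr(Q^2e^{H+tQ}).
\]
In particular $\tau''\ge0$, so $\Tr\exp$ is convex. If $0\preceq Q\preceq I$, then
$\tau''\le\tau'$, so $e^{-t}\tau'(t)$ is nonincreasing and
$\tau(\theta)\le\tau(0)+(e^\theta-1)\tau'(0)$ for $\theta$ of either sign. For fixed
$H$ and random $0\preceq Q\preceq I$, this inequality followed by convexity yields
\begin{equation}\label{eq:step}
\E\Tr e^{H+\theta Q}\le\Tr e^H+(e^\theta-1)\Tr(e^H\E Q)\le\Tr e^{H+(e^\theta-1)\E Q}.
\end{equation}

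Put $Q_i=v_i\otimes v_i/\cN_\infty(\lambda)$, $s=\ell/\cN_\infty(\lambda)$,
$\psi(t)=e^t-1-t\ge0$ and
\[
A_\theta=\sum_{i=1}^\ell\big(\theta Q_i-(e^\theta-1)\E Q_i\big)
=s\big(\theta(\widehat T-T)-\psi(\theta)T\big).
\]
Applying \eqref{eq:step} to one summand at a time gives
$\E\Tr e^{A_\theta}\le\Tr I$. Hence
\[
\E\Tr\psi(A_\theta)\le-\E\Tr A_\theta\le s\,\psi(\theta)\,\cN(\lambda).
\]
If the upper bound in \eqref{eq:T} fails, then $A_{1/2}$ has an eigenvalue above
$s(\frac12-\psi(\frac12))>2s/7$. If the lower bound fails, then $A_{-1}$ has one above
$s(\frac23-\psi(-1))>2s/7$. By Markov's inequality, \eqref{eq:T} fails with
probability at most
\[
\frac{\big(\psi(\frac12)+\psi(-1)\big)\,s\,\cN(\lambda)}{\psi(2s/7)}
\le\frac{0.52\,s\,\cN(\lambda)}{0.8\,e^{2s/7}}
\le3\,\cN(\lambda)\,e^{-s/5}\le\frac\delta4 .
\]
Here we used $2s/7\ge\frac{10}7\log12>3$, the bound $\psi(t)\ge0.8e^t$ for $t\ge3$,
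and $e^{3s/35}\ge3es/35$.
\end{proof}

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:1} and~\ref{as:2}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:noise}
|Z(h)|\le V\|h\|_\lambda\quad\text{for all }h\in\cG,\qquad
V:=\frac43\bigg(\frac{2M\kappa}{n\sqrt\lambda}
+M\sqrt{\frac{\cN(\lambda)}n}\bigg)\log\frac4\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_i=(y_i-f_*(x_i))\otimes v(x_i)\in\HS$ and $S=\sum_i\xi_i$. By \eqref{eq:W},
$Z(h)=\langle S,W\rangle_{\HS}/n$, so we need $\|S\|\le nV$. The $\xi_i$ are
independent, centered by \eqref{eq:pop}, and satisfy
$\|\xi_i\|\le L:=M\kappa/\sqrt\lambda$ and
$\E\|\xi_i\|^2\le\sigma^2:=M^2\cN(\lambda)$.

The function $F(u)=\cosh\|u\|$ is smooth on $\HS$. Its Hessian acts as $\cosh\|u\|$
along $u$ and as $\sinh\|u\|/\|u\|$ orthogonally to $u$, so it is at most $F(u)I$.
Since $F(u+tw)\le e^{\|w\|}F(u)$ for $0\le t\le1$, Taylor's formula gives
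\[
F(u+w)\le F(u)+F'(u)w+\tfrac12\|w\|^2e^{\|w\|}F(u).
\]
Take $w=\theta\xi_i$ for $i=1,\dots,n$ in turn, where
$\theta=\frac32(2L+\sigma\sqrt n)^{-1}$. The linear terms have mean zero. With
$p=\sigma\sqrt n/(2L+\sigma\sqrt n)\le1$, and because $pe^{1-p}\le1$, we get
\[
\E F(\theta S)\le\exp\big(\tfrac12n\theta^2\sigma^2e^{\theta L}\big)
=\exp\big(\tfrac98p^2e^{3(1-p)/4}\big)\le e^{9/8}<4 .
\]
As $\theta nV=2\log(4/\delta)$, Markov's inequality gives
$\mathbb P(\|S\|>nV)\le8e^{-\theta nV}=\delta^2/2\le\delta/2$.
\end{proof}

We can now prove the error bound of \cite[Theorem~3.4]{GSS}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\varphi(t)\sqrt t$ be covered with
constant $c$, and let $n\ge m\ge m_0(\lambda,\delta)$. With probability at least
$1-\delta$,
\begin{equation}\label{eq:main}
\begin{split}
\|C_*-\widehat C_\lambda^P\|_{\HS(L^2,\cY)}
&\le\|\fh-f_*\|_\lambda\\
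&\le\frac8c\,\|C_o\|_{\HS}\sqrt\lambda\,\varphi(\lambda)
+4\bigg(\frac{2M\kappa}{n\sqrt\lambda}+M\sqrt{\frac{\cN(\lambda)}n}\bigg)\log\frac4\delta .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
The first inequality holds by definition. With probability at least $1-\delta$, we
have \eqref{eq:noise} together with \eqref{eq:norm} for both $U=X$ and
$U=\widetilde X$. Fix such a sample.

For $0\le t\le\|C_\cX\|$ we have
$\lambda\varphi(t)/\sqrt{t+\lambda}\le c^{-1}\sqrt\lambda\,\varphi(\lambda)$, by
monotonicity if $t\le\lambda$ and by Definition~\ref{def:cover} if $t>\lambda$. Put
$B=c^{-1}\|C_o\|_{\HS}\sqrt\lambda\,\varphi(\lambda)$. By \eqref{eq:W}, every
$h\in\cG$ satisfies
\begin{equation}\label{eq:source}
\lambda|\langle f_*,h\rangle_\cG|
=\big|\big\langle\lambda C_o\,\varphi(C_\cX)(C_\cX+\lambda I)^{-1/2},W\big\rangle_{\HS}\big|
\le B\|h\|_\lambda .
\end{equation}
Let $g$ be the orthogonal projection of $f_*$ onto $\cG_m$ for
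$\langle\cdot,\cdot\rangle_X$. By Pythagoras' theorem,
\[
\|\fh-f_*\|_X^2=\underbrace{\|f_*-g\|_X^2}_{I_1}+\underbrace{\|\fh-g\|_X^2}_{I_2}.
\]

\noindent\underline{\emph{Term $I_1$:}}
The orthogonal projection of $f_*$ onto $\cG_m$ for $\langle\cdot,\cdot\rangle_\cG$
is $C_*P\phi(\cdot)$. Its residual $q=C_*(I-P)\phi(\cdot)$ vanishes at every
$\tilde x_j$. Therefore
\begin{equation}\label{eq:I1}
\tfrac13\|q\|_\lambda^2\le\|q\|_{\widetilde X}^2=\lambda\|q\|_\cG^2
=\lambda\langle f_*,q\rangle_\cG\le B\|q\|_\lambda ,
\end{equation}
and $\|q\|_\lambda\le3B$. Since $g$ is the point of $\cG_m$ nearest to $f_*$ in
$\|\cdot\|_X$, we get $I_1\le\|q\|_X^2\le18B^2$.

\medskip
\noindent\underline{\emph{Term $I_2$:}}
Take $h=\fh-g\in\cG_m$ in \eqref{eq:galerkin}. As $\langle f_*-g,h\rangle_X=0$,
\begin{equation}\label{eq:I2}
\|h\|_X^2=Z(h)-\lambda\langle f_*,h\rangle_\cG\le(V+B)\|h\|_\lambda
\le\sqrt3\,(V+B)\|h\|_X ,
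\end{equation}
and $I_2\le3(V+B)^2$.

\medskip
\noindent Altogether,
$\|\fh-f_*\|_\lambda^2\le3(I_1+I_2)\le54B^2+9(V+B)^2\le(8B+3V)^2$, which is
\eqref{eq:main}.
\end{proof}

Balancing the two terms gives the rates of \cite[Theorem~3.5 and Corollary~3.6]{GSS}.

\begin{theorem}\label{thm:rate}
In addition to the hypotheses of Theorem~\ref{thm:main}, let Assumption~\ref{as:4}
hold and let $\lambda=\Psi^{-1}(n^{-1/2})\le1$, where
$\Psi(t)=t^{\frac12+\frac1{2b}}\varphi(t)$. With probability at least $1-\delta$,
\[
\|C_*-\widehat C_\lambda^P\|_{\HS(L^2,\cY)}\le\|\fh-f_*\|_\lambda
\le c'\sqrt\lambda\,\varphi(\lambda)\log\frac2\delta ,
\]
where $c'$ does not depend on $n$, $m$ or $\delta$.
\end{theorem}

\begin{proof}
We have $\cN(\lambda)\le\int_0^\infty\beta(\beta+\lambda t^b)^{-1}dt=D\lambda^{-1/b}$,
where $D$ depends only on $\beta$ and $b$. Since
$1/n=\lambda^{1+1/b}\varphi(\lambda)^2$,
\[
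\sqrt{\cN(\lambda)/n}\le\sqrt D\,\sqrt\lambda\,\varphi(\lambda),
\qquad
\frac1{n\sqrt\lambda}\le\varphi(1)\sqrt\lambda\,\varphi(\lambda).
\]
Insert these in \eqref{eq:main} and use $\log(4/\delta)\le2\log(2/\delta)$.
\end{proof}

\begin{corollary}
Let Assumptions~\ref{as:1}--\ref{as:4} hold with $\varphi(t)=t^r$,
$0<r\le\frac12$. Take $\lambda=n^{-\frac b{2br+b+1}}$ and
$n\ge m\ge m_0(\lambda,\delta)$. With probability at least $1-\delta$,
\[
\|C_*-\widehat C_\lambda^P\|_{\HS(L^2,\cY)}
\le c'\,n^{-\frac{2br+b}{4br+2b+2}}\log\frac2\delta .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:rate} with $c=1$ and $\Psi(t)=t^{(2br+b+1)/(2b)}$.
\end{proof}

\begin{remark}
For uniform subsampling, \cite[Theorem~1]{RCR} has $\lambda\le\|C_\cX\|$ and requires
\[
m\ge\max\{67,\,5\cN_\infty(\lambda)\}\log\frac{12\kappa^2}{\lambda\delta}.
\]
This implies $m\ge m_0(\lambda,\delta)$, because then
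$\max\{1,\cN(\lambda)\}\le\kappa^2/\lambda$. We need no separate condition on $n$.
In Theorem~\ref{thm:rate}, $m_0(\lambda,\delta)/n\to0$ for fixed $\delta$, since
$\cN_\infty(\lambda)/n\le\kappa^2\lambda^{1/b}\varphi(\lambda)^2$. Finally,
$\sqrt\lambda\,\|\cdot\|_\cG\le\|\cdot\|_\lambda$, so the same theorem gives
$\|\fh-f_*\|_\cG\le c'\varphi(\lambda)\log(2/\delta)$.
\end{remark}

\section{EXAMPLES}\label{sec:4}

One noiseless model explains both amendments to the statement in \cite{GSS}. Let
$\rho_\cX$ be uniform on $\cX=\{1,\dots,d\}$, let $k(x,t)$ be $1$ if $x=t$ and $0$
otherwise, and let $\cY=\mathbb R$ and $y\equiv1$. Then $f_*\equiv1$, $C_\cX=I/d$ and
$\cN(\lambda)=\cN_\infty(\lambda)=d/(1+d\lambda)$.
Assumptions~\ref{as:1}--\ref{as:3} hold for every index function.

\subsection{The Subsample Size}
Let $d\ge2$, $\varphi(t)=\sqrt t$ and $\lambda=n^{-1/2}$. The right-hand side of
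\eqref{eq:main} tends to zero as $n\to\infty$. But $\fh$ vanishes outside
$\widetilde X$, so its $L^2$ error is at least $d^{-1/2}$ whenever $\widetilde X$
misses a point of $\cX$. For $m<d$ and large $n$ the bound thus fails with
probability one.

More generally, it can hold for a fixed $m$ and all large $n$ only if $m$ uniform
draws hit all $d$ points with probability at least $1-\delta$. For
$\delta\le\frac12$, the classical coupon collector bound then forces
$m\gtrsim d\log(d/\delta)$, which is the order of $m_0(\lambda,\delta)$ here.

\subsection{The Covering Constant}
Let $d=1$, so that $\fh=1/(1+\lambda)$. Given $c\in(0,1)$, take
$\varphi(t)=\sqrt t\,\max\{c,t\}$. Definition~\ref{def:cover} holds with constant
$c$, and $\|C_o\|_{\HS}=1$. At $\lambda=c$ the $L^2$ error is $c/(1+c)\ge c/2$, while
$\sqrt\lambda\,\varphi(\lambda)=c^2$. The second term of \eqref{eq:main} disappears as
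$m=n\to\infty$. Hence the coefficient of the first term must be at least $1/(2c)$,
and $8/c$ cannot be replaced by an absolute constant.

\end{document}
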